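# Neural networks and well-conditioned rational functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational functions substantially outperform polynomials on ReLU networks only when their denominators vary enormously. Suppose the degree is $n$ and the denominator ranges within $[e^{-k},1]$. The best error for a single ReLU is shown to have exact order
$$e^{-\pi\sqrt n}+n^{-1}(1+k)^{2/3}e^{-(3\pi^2k)^{1/3}},$$
which joins the classical polynomial and rational rates. In particular, error $\epsilon$ with polylogarithmic degree forces $k=\Omega(\ln(1/\epsilon)^3)$, and this cost adds across nodes. For norm-bounded shallow networks of unrestricted width in $d$ variables, beating polynomials by a large factor $A$ requires both $n$ and $k$ to be $\Omega(dA)$. This is tight in $n$, and tight in $k$ up to a logarithm. The worst-case degree of these networks is therefore $\Theta(\min\{1/\epsilon,\sqrt{d/\epsilon}\})$: once $d\ge1/\epsilon$, division saves only a constant factor.

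## 1. Overview

ReLU networks and rational functions simulate one another to accuracy $\epsilon$ at a cost polylogarithmic in $1/\epsilon$ (Telgarsky, 2017, Theorem 1.1). Polynomials need degree $\Omega(1/\epsilon)$ already for the ReLU $\sigma(x):=\max\{0,x\}$.

The two directions of this equivalence measure rational functions differently. The passage from $p/q$ to a network assumes $2^{-k}\le q\le1$ and pays polynomially in $k$. The converse controls only the degree, through a bound that grows with the width. The present work asks how far the converse can be strengthened: can $k$ be kept small, and can the width be removed?

Let $\|\cdot\|$ denote the uniform norm on the cube $[-1,1]^d$, and define
$$E_{n,k}(f):=\inf\left\{\|f-p/q\| \;:\; \deg p,\deg q\le n,\quad e^{-k}\le q\le1\text{ on the cube}\right\}.$$
The ratio $\max q/\min q$ over the cube will be called the *condition number*. The case $k=0$ is polynomial approximation. The case $k=\infty$, meaning $0<q\le1$, is ordinary rational approximation. Unless stated otherwise, all constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

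### 1.1. Main results

The first theorem gives the entire tradeoff for one ReLU.

**Theorem 1.1.** *Let an integer $n\ge1$ and a real $k\ge0$ be given, and set*
$$\lambda:=(3\pi^2k)^{1/3},\qquad \Phi(n,k):=e^{-\pi\sqrt n}+\frac{(1+\lambda)^2}{n}\,e^{-\lambda}.$$
*Then $E_{n,k}(\sigma)=\Theta(\Phi(n,k))$.*

Thus a condition number of $\mathrm{poly}(1/\epsilon)$ forces degree $\epsilon^{-1+o(1)}$, essentially the degree that polynomials need. Polylogarithmic degree requires condition number $\exp(\Omega(\ln(1/\epsilon)^3))$.

One might hope that several nodes could share this cost. In the worst case they cannot. A *shallow network* with $m$ nodes will mean a function
$$f(x)=\sum_{j=1}^m c_j\,\sigma(a_j^\top x+b_j),\qquad \sum_j|c_j|\le1,\qquad \|a_j\|_1+|b_j|\le1 .$$

**Corollary 1.2.** *Let $n\ge m\ge1$ and $k\ge0$ be given. Every shallow network $f$ with $m$ nodes has $E_{n,k}(f)=O(\Phi(\lfloor n/m\rfloor,k/m))$, whereas*
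$$E_{n,k}\Big(\frac1m\sum_{i=1}^m\sigma(x_i)\Big)=\Omega\Big(\frac{\Phi(n,k/m)}{m}\Big).$$
*In particular, fix $m$ and let $\epsilon\to0$ with $m\ln(1/\epsilon)^2\le n=o(1/\epsilon)$. The least $k$ that allows error $\epsilon$ for all shallow networks with $m$ nodes is*
$$(1+o(1))\,\frac{m}{3\pi^2}\,\ln\Big(\frac1{n\epsilon}\Big)^3 .$$

The second theorem leaves the width unrestricted. Here the benchmark is the error $O(1/n)$, which polynomials achieve on every shallow network.

**Theorem 1.3.** *Let integers $n,d\ge1$ and $k\in[0,\infty]$ be given.*

1. *There is a nonnegative shallow network $f$ in $d$ variables, with $O(1+\min\{n,k\})$ nodes, such that*
$$E_{n,k}(f)=\Omega\left(\frac1n\cdot\frac{d}{d+\min\{n,k\}}\right).$$
2. *Every shallow network $f$ in $d$ variables, of any width, satisfies*
$$E_{n,k}(f)=O\left(\frac1n\cdot\frac{d}{d+\min\{n,\,k/\ln(2n)\}}\right).$$

For $k=\infty$ the bounds match. The worst-case degree for small error $\epsilon$ is therefore $\Theta(\min\{1/\epsilon,\sqrt{d/\epsilon}\})$. Rational functions gain only a constant factor over polynomials until both $n$ and $k$ exceed the dimension.

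The hard networks above are nonnegative, so a ReLU at the output leaves them unchanged. They are thus two-layer networks satisfying the norm constraint of Telgarsky (2017).

### 1.2. Auxiliary results

The lower bound in Theorem 1.1 uses only the ratio $\|q\|/q(0)$; see Lemma 2.2. If $q$ has integer coefficients of magnitude at most $W$, this ratio is at most $(n+1)W$. Hence, as $\epsilon\to0$, an $\epsilon$-approximation to $\sigma$ with integer coefficients and degree at most $\epsilon^{-1/2}$ must have a coefficient with $\Omega(\ln(1/\epsilon)^3)$ bits.

For deep networks, the condition number can be doubly exponential in the number of layers.

**Proposition 1.4.** *Let $l\ge1$ and $0<\epsilon\le8^{-4(l+2)}$ be given. There is a univariate ReLU network with $l+1$ layers of at most two nodes, each node $z\mapsto\sigma(a^\top z+b)$ having $\|a\|_1+|b|\le1$, with the following property. Every rational function of degree at most $\epsilon^{-1/4}$ that is $\epsilon$-close to it on $[-1,1]$ has condition number at least $\frac16(1/\epsilon)^{2^{l-1}-1}$.*

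### 1.3. Related work

The two endpoints of Theorem 1.1 are classical. Bernstein (1914) found the polynomial rate $\Theta(1/n)$ for $|x|$. Newman (1964) discovered the root-exponential rational rate. Its exact order $e^{-\pi\sqrt n}$ is due to Bulanov (1968) and Vyacheslavov (1975), and its asymptotic constant to Stahl (1993). Newman's construction, which Telgarsky uses, has $k=\Theta(\ln(1/\epsilon)^3)$. Theorem 1.1 shows that this cube is unavoidable, even when far higher degree is allowed.

Two-sided bounds on the denominator were studied by Kaufman and Taylor (1981), and are used for numerical purposes by Sharon et al. (2021). Filip et al. (2018) discuss the wide range of denominators in minimax approximation and work around it with barycentric formulas. No sharp rate for $|x|$ under such a constraint appears to have been published. The lower bounds here concern a single fraction $p/q$. They do not restrict the size of rational networks, whose efficiency is the subject of Boullé et al. (2020) and Tang and Townsend (2026).

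For $d=1$ and $k=\infty$, the rate $n^{-2}$ in Theorem 1.3 is due to Popov (1977). For fixed $d$, one can sparsify a shallow network following Siegel (2023) and then substitute Newman's function. This gives $n^{-1/2-3/(2d)}$ up to logarithms, which beats polynomials only for $d\le2$. The lower bound of Telgarsky (2017) counts crossings along a line, and its example does not obey the norm constraint. By Popov's theorem, restricting a shallow network to a line cannot prove a lower bound on $E_{n,\infty}$ beyond order $n^{-2}$. The factor $d$ therefore needs a multivariate argument.

Several ingredients are borrowed. Lemma 2.1 is in the tradition of Carleman's formula and of the minimum modulus inequalities of Kjellberg (1960). The nodes in Lemma 2.3, and the estimate for their product, are essentially those of Ganelius (1976). Moment matching is a standard route to rational lower bounds for Boolean functions (Sherstov, 2013). The use of many independent copies in Lemma 3.1 resembles the gapped majority construction of Bouland et al. (2017). Lemma 3.3 combines the Christoffel–Darboux kernel with a Chebyshev remainder of the kind used by Bernstein.

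### 1.4. Further notation

Degree means total degree, and $p$ and $q$ need not be coprime. The lower bounds assume $q>0$ only on the cube, while the approximants in the upper bounds have $q>0$ on all of $\mathbb R^d$. The imaginary unit is $\mathrm i$, and $T_j$ is the Chebyshev polynomial of degree $j$. A shallow network is bounded by $1$ on the cube and is $1$-Lipschitz with respect to $\|\cdot\|_\infty$.

The classical rates will be used in the form
$$E_{n,0}(\sigma)=O(1/n),\qquad E_{n,\infty}(|x|)=\Omega(e^{-\pi\sqrt n}).\tag{1}$$
Also needed are the inequalities of Bernstein and Markov (Borwein and Erdélyi, 1995, Chapter 5). If $P$ is univariate, $\deg P\le n$ and $\|P\|\le1$, then
$$|P(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^n\le\min\{e^{n|z|},(1+2|z|)^n\}\qquad(z\in\mathbb C),\tag{2}$$
$$|P'(x)|\le\min\{n^2,\;n/\sqrt{1-x^2}\}\qquad(|x|\le1).\tag{3}$$

## 2. Approximating a ReLU with bounded condition number

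Theorem 1.1 and Corollary 1.2 are proved below. Two computations, along with the proof of Proposition 1.4, are in Appendix A.

### 2.1. A weighted Jensen inequality

The lower bound rests on the following fact. A polynomial that is much larger to the left of the origin than to the right, across many scales, must be very small at the origin.

**Lemma 2.1.** *Let $H$ be a real polynomial with $0<H(x)\le H(-x)$ for $x\in[0,R]$. Then*
$$\ln\max_{|z|=R}|H(z)|\ \ge\ \ln H(0)+\frac2{\pi^2}\int_0^R\ln\frac Rx\,\ln\frac{H(-x)}{H(x)}\,\frac{dx}x .$$

*Proof.* Fix $\eta>0$ and set $W:=\frac12\ln(|H|^2+\eta)$. This function is smooth on $\mathbb C$, with Laplacian $2\eta|H'|^2/(|H|^2+\eta)^2\ge0$. Hence $w(s,\theta):=W(e^{s+\mathrm i\theta})$ satisfies $w_{ss}+w_{\theta\theta}\ge0$. Since $H$ is real, $w$ is even and $2\pi$-periodic in $\theta$, so $w_\theta(s,\pi)=0$.

Define $I(s):=\int_0^\pi\theta\,w(s,\theta)\,d\theta$. Integration by parts gives
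$$I''(s)\ge-\int_0^\pi\theta\,w_{\theta\theta}\,d\theta=W(-e^s)-W(e^s),$$
and the right side is nonnegative for $s\le\ln R$. As $s\to-\infty$, $I(s)\to\frac{\pi^2}2W(0)$ and $I'(s)\to0$. Integrating twice,
$$\frac{\pi^2}2\max_{|z|=R}W\ \ge\ I(\ln R)\ \ge\ \frac{\pi^2}2W(0)+\int_0^R\ln\frac Rx\,\big(W(-x)-W(x)\big)\frac{dx}x .$$
Let $\eta\to0$ and apply Fatou's lemma. ∎

### 2.2. Proof of the lower bound in Theorem 1.1

The following statement is slightly stronger than required.

**Lemma 2.2.** *Let $p,q$ be univariate of degree at most $n$, with $0<q\le1$ on $[-1,1]$ and $q(0)\ge e^{-k}$. Then $\|\sigma-p/q\|=\Omega(\Phi(n,k))$.*

*Proof.* Call the error $\epsilon$. The function $(2p-xq)/q$ is $2\epsilon$-close to $|x|$, so (1) gives $\epsilon=\Omega(e^{-\pi\sqrt n})$.

It remains to show $\epsilon=\Omega((1+\lambda)^2e^{-\lambda}/n)$. The function $(1+\lambda)^2e^{-\lambda}$ is bounded, and it decreases for $\lambda\ge1$. The claim is therefore already established if $\epsilon\ge1/(4n)$ or $\lambda\ge\pi\sqrt n$. Assume neither holds, and set
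$$R:=\frac{(1+\lambda)^2}{18n}\le1,\qquad t:=\ln\frac R{3\epsilon}.$$
The goal is now $t\le\lambda+O(1)$, so assume also $t\ge\lambda+1$.

Define
$$Q(x):=\frac{q(x)+q(-x)}2,\qquad H(x):=\frac{p(x)-xq(x)+p(-x)}2+2\epsilon\,Q(x).$$
Since $\sigma(x)-x=\sigma(-x)$, every $x\in[-1,1]$ has
$$\sigma(-x)+\epsilon\le\frac{H(x)}{Q(x)}\le\sigma(-x)+3\epsilon .$$
In particular $H(0)\ge\epsilon e^{-k}$. Moreover $H(-x)-H(x)=xQ(x)$, so
$$\frac{H(-x)}{H(x)}\ge1+\frac x{3\epsilon}\qquad(0\le x\le1).$$
The integral in Lemma 2.1 is thus at least $\int_0^t(t-v)v\,dv=t^3/6$.

To bound $H$ on the circle $|z|=R$, write $H(z)=H(0)+zG(z)$ with $\deg G\le n$. On $[-1,1]$ one has $0<H(x)\le|x|+3\epsilon$, so $|G(x)|\le4$ when $\epsilon\le|x|\le1$. When $|x|\le\epsilon$, inequality (3) gives
$$|G(x)|\le4+2n\epsilon\|G\|\le4+\|G\|/2.$$
Hence $\|G\|\le8$. By (2), $|H(z)|\le3\epsilon+8Re^{nR}\le9Re^{nR}$ for $|z|=R$.

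Lemma 2.1 now gives $\ln(9R)+nR\ge\ln\epsilon-k+t^3/(3\pi^2)$. Rearranging, and using $t\ge1+\lambda$,
$$\frac{t^3-\lambda^3}{3\pi^2}\le\ln27+t+nR\le6t^2 .$$
Since $t^3-\lambda^3\ge(t-\lambda)t^2$, it follows that $t\le\lambda+18\pi^2$. ∎

### 2.3. Proof of the upper bound in Theorem 1.1

The approximant is a composition. The outer function has Newman's form, with the nodes of Ganelius, and it alone controls the condition number.

**Lemma 2.3.** *Given an integer $r\ge1$, set $b:=\lceil\sqrt r\rceil$ and*
$$N(y):=(1+y)^{b+1}\prod_{i=1}^r\big(y+e^{\pi\sqrt i-\pi\sqrt r}\big).$$
*Then $N(y)+N(-y)$ is positive on $\mathbb R$ and has condition number at most $\exp\big((\pi\sqrt r+3)^3/(3\pi^2)\big)$. Moreover,*
$$\frac{|N(-y)|}{N(y)+N(-y)}=O\Big(e^{-\pi\sqrt r}\,\frac{1-y}y\Big)\qquad(0<y\le1).$$

The inner function is a polynomial that spends the remaining degree on stretching a neighborhood of the origin.

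**Lemma 2.4.** *For each odd $j\ge1$, there is an odd, strictly increasing polynomial $\phi$ of degree $2j-1$ with $\phi(1)=1$ and*
$$\frac{x(1-\phi(x))}{\phi(x)}\le\frac8j\qquad(0<x\le1).$$

To combine them, set $\mu:=\min\{\lambda,\pi\sqrt n\}$. If $\mu<3\pi$, then $\Phi(n,k)=\Omega(1/n)$, and a polynomial suffices by (1).

Otherwise choose $r:=\lfloor(\mu/\pi-2)^2\rfloor\ge1$, so that $\mu-3\pi\le\pi\sqrt r\le\mu-2\pi$. Let $j$ be the largest odd integer with $2j-1\le\pi^2n/\mu^2$. Then $j\ge1$ and $5j\ge2j+3>\pi^2n/\mu^2$, so $j\ge n/\mu^2$. Consider
$$x\mapsto\frac{x\,N(\phi(x))}{N(\phi(x))+N(-\phi(x))}.$$

Its degree is at most $1+(2j-1)(r+b+1)\le(2j-1)(\sqrt r+2)^2\le n$. Its condition number is at most $e^k$, because $\phi$ maps $[-1,1]$ to itself and $\pi\sqrt r+3\le\lambda$. It is exact at $0$. At $x\ne0$, with $y:=\phi(|x|)$, its distance from $\sigma(x)$ is
$$\frac{|x|\,|N(-y)|}{N(y)+N(-y)}=O\Big(\frac{e^{-\pi\sqrt r}}j\Big)=O\Big(\frac{\mu^2}ne^{-\mu}\Big)=O(\Phi(n,k)).\qquad∎$$

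### 2.4. Proof of Corollary 1.2

For the upper bound, apply Theorem 1.1 to each node with parameters $(\lfloor n/m\rfloor,k/m)$, and put the sum over a common denominator.

For the lower bound, let $p/q$ have degree at most $n$, condition number at most $e^k$, and error $\epsilon$. Start from $x^{(0)}:=0$. For $i=1,\dots,m$, obtain $x^{(i)}$ from $x^{(i-1)}$ by changing coordinate $i$ within $[-1,1]$ so as to maximize $q$. The ratios $q(x^{(i)})/q(x^{(i-1)})$ have product at most $e^k$, so one of them is at most $e^{k/m}$.

Restrict to the corresponding coordinate line. There the network is a constant plus $\sigma(x_i)/m$, and the point $x^{(i-1)}$ has $x_i=0$. Lemma 2.2 gives $m\epsilon=\Omega(\Phi(n,k/m))$.

In the asymptotic regime, $e^{-\pi\sqrt{\lfloor n/m\rfloor}}=o(\epsilon)$. Both bounds then place the threshold at $(3\pi^2k/m)^{1/3}=(1+o(1))\ln(1/(n\epsilon))$. ∎

## 3. Approximating wide networks

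Each part of Theorem 1.3 is first proved without regard to the condition number. A separate lemma, proved in Appendix B, then brings in $k$.

### 3.1. Proving part 1 of Theorem 1.3

**Lemma 3.1.** *There is a universal $c_0>0$ with the following property. For all integers $D,d\ge1$, some shallow network $f:\mathbb R^d\to[0,1]$ with $O(D)$ nodes has*
$$E_{D,\infty}(f)\ge c_0\min\{d,D\}/D^2 .$$

The network is an average of narrow tents. Two input distributions will look identical to polynomials of degree $D$. One misses every tent, and the other hits many. A denominator can reweight the second distribution, but not strongly enough to hide the hits.

*Proof.* Define the tent
$$\tau_\delta(t):=\max\{0,\delta-|t|\}=2\sigma\Big(\frac{t+\delta}2\Big)-4\sigma\Big(\frac t2\Big)+2\sigma\Big(\frac{t-\delta}2\Big).$$
If $\|a\|_1+|b|+\delta\le2$, then $\frac18\tau_\delta(a^\top x+b)$ is a shallow network with values in $[0,1]$. The same holds for any average of such functions.

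*Low dimension.* Suppose $d<64$. Take $\delta:=1/(2D)$ and
$$f(x):=\frac1{8D}\sum_{j=1}^D\tau_\delta\big(x_1-(2j-1)\delta\big).$$
At $x_1=0,\delta,\dots,1$, this function alternates between $0$ and $1/(16D^2)$. If $p/q$ had error below $1/(32D^2)$, then $p-q/(32D^2)$ would change sign $2D$ times along the first axis. This is impossible in degree $D$.

*The network in high dimension.* Suppose $d\ge64$, and set
$$r:=\min\{\lfloor d/64\rfloor,D\},\quad K:=\lceil D/r\rceil,\quad s:=32r,\quad M:=2rK,\quad\delta:=1/M .$$
Then $D\le M\le4D$. Name the first $2s$ inputs $x_1,y_1,\dots,x_s,y_s$, and define
$$f:=\frac1{8sK}\sum_{i=1}^s\sum_{j=1}^K\tau_\delta\Big(y_i\cos\frac{\pi j}K-x_i\sin\frac{\pi j}K\Big).$$
This is a shallow network with $3sK=O(D)$ nodes.

Let $p/q$ have degree at most $D$ and error $\epsilon$. Substitute $(x_i,y_i)=(\cos\theta_i,\sin\theta_i)$ and set any other inputs to $0$. The tents become $\tau_\delta(\sin(\theta_i-\pi j/K))$. Both $p$ and $q$ become linear combinations of characters $e^{\mathrm i\alpha^\top\theta}$ with $\alpha\in\mathbb Z^s$ and $\|\alpha\|_1\le M$.

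*Two distributions.* In $\mathbb R/2\pi\mathbb Z$, consider
$$G_0:=\tfrac\pi M(\mathbb Z+\tfrac12),\qquad G_1:=\tfrac\pi M\mathbb Z,\qquad Z:=\tfrac\pi K\mathbb Z\subset G_1 .$$
The grids $G_0$ and $G_1$ have $2M$ points each. Averaging over either one gives the exact mean of any trigonometric polynomial of degree below $2M$.

The dilated Fejér kernel
$$F(\theta):=\frac1r\Big|\sum_{j=0}^{r-1}e^{2\mathrm iKj\theta}\Big|^2$$
has mean $1$, period $\pi/K$ and degree below $M$, and it equals $r$ on $Z$. For $b\in\{0,1\}$, let $\mu_b$ give mass $F(\theta)/(2M)$ to each $\theta\in G_b$. These are probability measures, invariant under rotation by $\pi/K$. They agree on trigonometric polynomials of degree at most $M$, and $\mu_1(Z)=2Kr/(2M)=1/2$.

Let $\mathbb E_b$ denote expectation when $\theta_1,\dots,\theta_s$ are drawn independently from $\mu_b$. Then $\mathbb E_0p=\mathbb E_1p$ and $\mathbb E_0q=\mathbb E_1q$. On $G_0$ one has $|\sin(\theta-\pi j/K)|\ge\sin(\pi/(2M))\ge\delta$, so $f=0$ under $\mathbb E_0$. Consequently
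$$\mathbb E_1[fq]\le\mathbb E_1p+\epsilon\,\mathbb E_1q=\mathbb E_0p+\epsilon\,\mathbb E_1q\le2\epsilon\,\mathbb E_1q.\tag{4}$$

*The effect of the denominator.* Under $\mathbb E_1$, the indicators $\beta_i:=\mathbf 1[\theta_i\in Z]$ are independent fair bits, and $f\ge\frac\delta{8sK}\sum_i\beta_i$. Set $\bar q(\beta):=\mathbb E_1[q\mid\beta]>0$.

Given $\beta$, the angles are independent, and the law of each is still invariant under rotation by $\pi/K$. The conditional mean of $e^{\mathrm i\alpha^\top\theta}$ therefore vanishes unless $2K$ divides every $\alpha_i$. In that case at most $M/(2K)=r$ entries of $\alpha$ are nonzero, so the conditional mean depends on at most $r$ bits. Thus $\bar q$ is a polynomial of degree at most $r$ in $\beta$.

Any polynomial of degree at most $r$ in independent fair bits has $L_2$ norm at most $e^r$ times its $L_1$ norm (O'Donnell, 2014, Theorem 9.22). By Hoeffding's inequality, the event $\mathcal B:=\{\sum_i\beta_i\le s/4\}$ has probability at most $e^{-s/8}=e^{-4r}$. By Cauchy–Schwarz,
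$$\mathbb E_1[q\,\mathbf 1_{\mathcal B}]=\mathbb E_1[\bar q\,\mathbf 1_{\mathcal B}]\le e^re^{-2r}\,\mathbb E_1q\le\tfrac12\mathbb E_1q .$$
Outside $\mathcal B$ one has $f\ge\delta/(32K)$, so $\mathbb E_1[fq]\ge\frac\delta{64K}\mathbb E_1q$. Comparing with (4),
$$\epsilon\ge\frac\delta{128K}=\frac r{64M^2}\ge\frac r{1024D^2}.$$
Finally, $r\ge\min\{d,D\}/128$. ∎

The condition number enters by shrinking the network. On a cube of side about $k/n$, a rational function with parameters $(n,k)$ is close to one of degree $O(k)$.

**Lemma 3.2.** *Let $f:\mathbb R^d\to[0,1]$ be continuous, and let $D\ge k+1$ be an integer. Set $\rho:=\min\{1,D/(e^2n)\}$ and $f_\rho(x):=\rho f(x/\rho)$. Then*
$$E_{n,k}(f_\rho)\ge\rho\Big(\tfrac12E_{D,\infty}(f)-3e^{k-D}\Big).$$

If $k\ge n$, part 1 of Theorem 1.3 is Lemma 3.1 with $D=n$.

Suppose $k<n$. Fix a universal integer $D_0\ge2$ such that $3e^{-D/2}\le c_0/(4D^2)$ for all $D\ge D_0$. Take $D:=\max\{\lceil2k\rceil,D_0\}$, and let $f$ come from Lemma 3.1. The function $f_\rho$ is obtained by multiplying the biases of $f$ by $\rho$, so it is a nonnegative shallow network with $O(1+k)$ nodes. Since $D=O(n)$, one has $\rho=\Omega(D/n)$. Lemma 3.2 gives
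$$E_{n,k}(f_\rho)\ge\frac{c_0\rho\min\{d,D\}}{4D^2}=\Omega\Big(\frac d{n(d+D)}\Big)=\Omega\Big(\frac d{n(d+k)}\Big).\qquad∎$$

### 3.2. Proving part 2 of Theorem 1.3

Converting the nodes one at a time multiplies their denominators, which is how the width enters the degree. For error averaged over a fixed measure, however, a single denominator serves all nodes at once. The minimax theorem then turns this into a uniform bound.

**Lemma 3.3.** *Let a shallow network $f$ in $d$ variables, an integer $D\ge1$, and an even integer $J\ge2$ be given. Set $\epsilon:=d/(J(d+D))$. There are polynomials $p$ and $q\not\equiv0$, with $\deg q\le2D$, $\deg p\le2D+J$ and $q\ge0$ on $\mathbb R^d$, such that $|fq-p|\le\epsilon q$ on the cube.*

*Proof.* Fix a probability measure $\nu$ on the cube with a positive continuous density. Let $V_D$ be the space of complex polynomials of degree at most $D$, with the inner product of $L_2(\nu)$. For an orthonormal basis $(e_\alpha)$, define
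$$q(x):=\sum_\alpha|e_\alpha(x)|^2\qquad(x\in\mathbb R^d).$$
This nonnegative polynomial does not depend on the basis, and $\int q\,d\nu=\dim V_D=\binom{D+d}d$.

*Splitting the denominator.* Let $\ell$ be real and affine with $\|\ell\|\le1$, and let $u>0$. The subspace $(\ell-\mathrm iu)V_{D-1}$ of $V_D$ has dimension $\frac D{D+d}\dim V_D$. Extending an orthonormal basis of this subspace to one of $V_D$ gives
$$q=(\ell^2+u^2)A_u+B_u,\qquad0\le B_u\le q,\qquad\int B_u\,d\nu=\frac d{d+D}\int q\,d\nu.\tag{5}$$
Here $A_u$ and $B_u$ are real polynomials of degrees at most $2D-2$ and $2D$. They are continuous in $u$, by the Gram–Schmidt formulas.

*One node.* Write $T:=T_J$. This polynomial is even, has only real roots, and begins $\pm(1-J^2t^2/2+\cdots)$. Hence $T(\mathrm iu)$ is real and $|T(\mathrm iu)|\ge1+J^2u^2/2$.

The polynomial $t^2+u^2T(t)/T(\mathrm iu)$ vanishes at $t=\pm\mathrm iu$, so it is divisible by $t^2+u^2$. By (5),
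$$P_u:=\frac{\ell^2}{\ell^2+u^2}\,q+\frac{u^2}{\ell^2+u^2}\,\frac{T(\ell)}{T(\mathrm iu)}\,B_u$$
is therefore a real polynomial of degree at most $2D+J$.

Both terms are absolutely integrable over $u\in(0,\infty)$ at each point of the cube. Thus
$$p_\ell:=\frac{\ell q}2+\frac1\pi\int_0^\infty P_u\,du$$
is again a polynomial of degree at most $2D+J$. Since $\int_0^\infty\frac{t^2}{t^2+u^2}\,du=\frac\pi2|t|$, every point of the cube satisfies
$$|\sigma(\ell)q-p_\ell|\le\frac1\pi\int_0^\infty\frac{B_u\,du}{1+J^2u^2/2},\qquad\text{where}\quad\frac1\pi\int_0^\infty\frac{du}{1+J^2u^2/2}\le\frac1J .$$

*All nodes.* Write $f=\sum_jc_j\sigma(\ell_j)$ and set $p:=\sum_jc_jp_{\ell_j}$. The last display and (5) give
$$|p|\le2q\ \text{ on the cube},\qquad\int\big(|fq-p|-\epsilon q\big)\,d\nu\le0.\tag{6}$$

*Minimax.* Let $\mathcal C$ be the set of pairs $(p,q)$ that obey the degree bounds and satisfy $q\ge0$ on $\mathbb R^d$, $|p|\le2q$ on the cube, and $\int_{[-1,1]^d}q\,dx=1$. This set is convex and compact.

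Denote the integral in (6) by $\Psi((p,q),\nu)$. It is continuous and convex in $(p,q)$. It is continuous and linear in the density of $\nu$, which ranges over a convex set. Under these conditions the minimax theorem (Sion, 1958) gives
$$\min_{\mathcal C}\sup_\nu\Psi=\sup_\nu\min_{\mathcal C}\Psi .$$
The right side is at most $0$, since the pair in (6) can be rescaled to lie in $\mathcal C$. On the left, $\sup_\nu\Psi$ is the maximum of $|fq-p|-\epsilon q$ over the cube. ∎

This denominator may vanish. A small amount of averaging makes it positive and bounds its condition number.

**Lemma 3.4.** *In the setting of Lemma 3.3, there is a rational function of degree at most $2D+J$ that is $3\epsilon$-close to $f$ and has condition number at most $2(4D)^{2d}(5/\epsilon)^{2D}$.*

If $d\le D\le n$ and $J\le n$, then $\epsilon\ge1/(2n^2)$. The logarithm of this condition number is then at most $C_1D\ln(2n)$, for a universal $C_1\ge4$.

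To finish the proof of part 2, set $h:=\min\{n,k/\ln(2n)\}$ and $D:=\lfloor h/C_1\rfloor$. If $D<d$, the claimed bound has order $1/n$, and it follows by applying (1) to each node. Otherwise $n\ge4$, and one can take $J:=2\lfloor n/4\rfloor\ge n/4$. Lemma 3.4 then gives degree at most $n$, condition number at most $e^k$, and error
$$\frac{3d}{J(d+D)}=O\Big(\frac d{n(d+h)}\Big).\qquad∎$$

## 4. Open problems

1. Is the factor $\ln(2n)$ in part 2 of Theorem 1.3 necessary? It arises only from the averaging in Lemma 3.4.

2. How large must $k$ be for networks of a given width and depth? Corollary 1.2 settles one hidden layer of fixed width, while Proposition 1.4 is only a lower bound. Can depth also worsen the dependence on $d$ in Theorem 1.3?

3. Both endpoints of Theorem 1.1 have asymptotic constants, due to Bernstein and Stahl. Does $nE_{n,k}(\sigma)$ converge for each fixed $k$, and if so, to what?

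## A. Deferred material from Section 2

### A.1. The outer and inner functions

*Proof of Lemma 2.3.* Write $\Lambda:=\pi\sqrt r$ and $\xi_i:=e^{\pi\sqrt i-\Lambda}$.

*Condition number.* The polynomial $N(y)+N(-y)$ is even and has nonnegative coefficients. It is therefore at least $2N(0)>0$ everywhere, and at most $N(1)$ on $[-1,1]$. Since $r+b+1\le3r$ and $\sum_{i\le r}\sqrt i\ge\frac23r^{3/2}$,
$$\ln\frac{N(1)}{N(0)}\le3r+\sum_{i=1}^r(\Lambda-\pi\sqrt i)\le\frac{9\Lambda^2+\Lambda^3}{3\pi^2}\le\frac{(\Lambda+3)^3}{3\pi^2}.$$

*Reduction to a sum.* Let $y\in(0,1]$. If $y$ is one of the $\xi_i$, then $N(-y)=0$, so assume it is not. Define
$$g(u):=\ln\coth\frac{|u|}2=2\sum_{a=1,3,5,\dots}\frac{e^{-a|u|}}a,\qquad\text{so that}\qquad\Big|\frac{y-\xi}{y+\xi}\Big|=e^{-g(\ln(y/\xi))}.$$
The function $g$ is even and positive, and $\int_{\mathbb R}g=\pi^2/2$.

If $y<\xi_1$, then $N(-y)>0$. Otherwise some $i$ has $|\ln(y/\xi_i)|\le\pi(\sqrt2-1)<2$, so $|N(-y)|\le\tanh(1)N(y)$. In both cases $N(y)+N(-y)\ge N(y)/5$.

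Set $s:=\Lambda+\ln y<\Lambda$ and $\gamma(v):=g(s-\pi\sqrt v)$. Bounding one factor $(1-y)/(1+y)$ by $1-y$,
$$\frac{|N(-y)|}{N(y)}\le(1-y)\exp\Big(-b\,g(\Lambda-s)-\sum_{i=1}^r\gamma(i)\Big).$$
The series for $g$ shows $g(u+v)\le e^{-v}g(u)$ for $u,v>0$. Hence
$$\sum_{i>r}\gamma(i)\le g(\Lambda-s)\int_r^\infty e^{\Lambda-\pi\sqrt v}\,dv=\frac{2(\Lambda+1)}{\pi^2}\,g(\Lambda-s)\le b\,g(\Lambda-s).$$
Since $e^{-s}=e^{-\Lambda}/y$, it now suffices to prove
$$\sum_{i\ge1}\gamma(i)\ge s-O(1).$$

*Bounding the sum.* The claim is trivial for $s\le2\pi$. Otherwise $v_0:=s^2/\pi^2>4$ is not an integer. Let $i_0:=\lfloor v_0\rfloor$.

The map $v\mapsto e^{c\sqrt v}$ is convex on $[1,\infty)$ whenever $|c|\ge1$. By the series for $g$, the function $\gamma$ is convex on $[1,v_0)$ and on $(v_0,\infty)$. Thus every positive integer $i\ne i_0$ has
$$\int_i^{i+1}\gamma\le\frac{\gamma(i)+\gamma(i+1)}2 .$$

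For $v\in[i_0,i_0+1]$, one has $|s-\pi\sqrt v|=\pi|v-v_0|/(\sqrt v+\sqrt{v_0})\le1$. Since $g(u)=\ln(1/|u|)+O(1)$ for $0<|u|\le1$,
$$\gamma(v)=\ln\sqrt{i_0}+\ln\frac1{|v-v_0|}+O(1).$$
The middle term is nonnegative and has integral at most $2$ over this interval. The trapezoid inequality therefore also holds for $i=i_0$, up to an additive $O(1)$. Summing over $i$ gives $\sum_{i\ge1}\gamma(i)\ge\int_1^\infty\gamma-O(1)$. Finally,
$$\int_1^\infty\gamma=\frac2{\pi^2}\int_\pi^\infty t\,g(s-t)\,dt\ge\frac2{\pi^2}\int_{\mathbb R}(t-\pi)\,g(s-t)\,dt=s-\pi.\qquad∎$$

*Proof of Lemma 2.4.* Since $j$ is odd, $\omega(t):=(T_j(t)/t)^2$ is an even polynomial of degree $2j-2$. Set
$$\phi(x):=\int_0^x\omega\Big/\int_0^1\omega .$$
The identity $|T_j(t)|=|\sin(j\arcsin t)|$ gives $\omega(t)\le\min\{j^2,t^{-2}\}$ on $(0,1]$, and $\omega(t)\ge j^2/4$ on $(0,1/j]$. Hence
$$x\int_x^1\omega\le2\min\{jx,1\},\qquad\int_0^x\omega\ge\frac j4\min\{jx,1\}.$$
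The quotient of the two left sides is $x(1-\phi(x))/\phi(x)$. ∎

### A.2. Proof of Proposition 1.4

The example is a shrunken copy of the iterated triangle map used by Telgarsky (2017). On $[0,1]$, that map is $\Delta(t)=2\sigma(t)-4\sigma(t-1/2)$.

Set $\delta:=4\cdot8^{l+1}\epsilon\le\epsilon^{3/4}$ and $c_i:=8^{-i}\delta$. Define
$$u_1:=\sigma(x/8),\qquad v_1:=\sigma(x/8-c_1/2),$$
$$u_{i+1}:=\sigma(u_i/4-v_i/2),\qquad v_{i+1}:=\sigma(u_i/4-v_i/2-c_{i+1}/2),$$
and output $f:=u_{l+1}$. Every node obeys the norm constraint, so $\|f\|\le1$. By induction, $u_{i+1}=c_{i+1}\Delta^i(x/\delta)$ on $[0,\delta]$. Thus $f$ alternates between $0$ and $4\epsilon$ at the points $j\delta2^{-l}$, for $j=0,\dots,2^l$.

Let $p/q$ be $\epsilon$-close to $f$, with degree at most $n:=\lfloor\epsilon^{-1/4}\rfloor$ and $\|q\|=1$. The polynomial $P:=p-2\epsilon q$ has at least $2^l$ zeros in $(0,\delta)$. It also satisfies $|P(0)|\ge\epsilon q(0)$ and $\|P\|\le2$. Since $n\delta\le\sqrt\epsilon$, Jensen's formula on $|z|=1/n$ and inequality (2) give
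$$2e\ge\max_{|z|=1/n}|P(z)|\ge|P(0)|\,(n\delta)^{-2^l}\ge q(0)\,\epsilon^{1-2^{l-1}}.$$
The condition number is at least $1/q(0)$, and $2e<6$. ∎

## B. Deferred material from Section 3

*Proof of Lemma 3.2.* Let $P$ have degree at most $n$, with homogeneous parts $P_j$, and let $x$ lie in the cube. Apply (2) to $z\mapsto P(zx)$. Cauchy's estimate on $|z|=j/n$ then gives $|P_j(x)|\le(en/j)^j\|P\|$. By the choice of $\rho$,
$$\sum_{j>D}|P_j(\rho x)|\le\sum_{j>D}e^{-j}\|P\|\le e^{-D}\|P\|.\tag{7}$$

Now let $p/q$ have degree at most $n$, with $e^{-k}\le q\le1$, and let $\epsilon:=\|f_\rho-p/q\|$. If $\epsilon>\rho$, the claim holds because $E_{D,\infty}(f)\le1$. Otherwise $\|p/\rho\|\le2$, since $0\le f_\rho\le\rho$. Define
$$\tilde p(x):=\frac1\rho\sum_{j\le D}p_j(\rho x),\qquad\tilde q(x):=\sum_{j\le D}q_j(\rho x),\qquad\zeta:=e^{k-D}\le\frac12 .$$
By (7), every $x$ in the cube has
$$|\tilde q(x)-q(\rho x)|\le\zeta\,q(\rho x),\qquad|\tilde p(x)-p(\rho x)/\rho|\le2\zeta\,q(\rho x).$$
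Hence $\tilde q(x)\ge q(\rho x)/2>0$, and
$$|\tilde p(x)-f(x)\tilde q(x)|\le(\epsilon/\rho+3\zeta)\,q(\rho x)\le2(\epsilon/\rho+3\zeta)\,\tilde q(x).$$
Therefore $E_{D,\infty}(f)\le2\epsilon/\rho+6\zeta$, which rearranges to the claim. ∎

*Proof of Lemma 3.4.* Take $p,q$ from Lemma 3.3, scaled so that $\|q\|=1$, and note that $\epsilon\le1/2$. With $U$ uniform on the cube, define
$$\tilde p(x):=\mathbb E\,p\big((1-\epsilon)x+\epsilon U\big),\qquad\tilde q(x):=\mathbb E\,q\big((1-\epsilon)x+\epsilon U\big).$$
The degrees do not increase, $\tilde q>0$ on $\mathbb R^d$, and $\tilde q\le1$ on the cube. For $x$ in the cube, the random point lies in the cube, within $2\epsilon$ of $x$. Since $f$ is $1$-Lipschitz, $|f\tilde q-\tilde p|\le3\epsilon\,\tilde q$ there.

It remains to bound $\tilde q(x)$ from below. Fix $x$ in the cube and set $P(v):=q((1-\epsilon)x+\epsilon v)\ge0$. This polynomial equals $1$ at some $v_0$ with $\|v_0\|_\infty\le2/\epsilon$. Applying (2) to $z\mapsto P(z\epsilon v_0/2)$ at $z=2/\epsilon$ gives $\|P\|\ge(\epsilon/5)^{2D}$.

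Let $v^*$ maximize $P$ on the cube, and let $v$ be any point of the cube. By (3), the map $a\mapsto P((1-a)v^*+av)$ has derivative at most $8D^2\|P\|$ in magnitude on $[0,1]$. At $a=(4D)^{-2}$ its value is therefore at least $\|P\|/2$. As $v$ varies, these points fill a fraction $(4D)^{-2d}$ of the cube. Hence
$$\tilde q(x)=\mathbb E\,P(U)\ge\tfrac12(4D)^{-2d}(\epsilon/5)^{2D}.\qquad∎$$
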